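# How Much Is Shape Information Worth in Distributionally Robust Relay Beamforming? Sharp Limits for Zero-Mean Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gong, Wu, So and Huang showed that relays operating under a probabilistic interference constraint reach a higher signal-to-noise ratio (SNR) when the interference channel is known to be unimodal. They suggested adding further structure. We determine how far this can go for $N$ relays, one protected user, zero-mean uncorrelated interference links, and a violation level below $1/3$. The *worth* of a channel model is the largest SNR increase it can give over the moment-only design, in units of the SNR of the best single relay.

Their model is worth between $2\ln(1+N/2)$ and $2\ln(1+N/2)+1.3$. The same bounds hold after adding symmetry, central convex unimodality and unimodality of all projections. The model of centered Gaussian mixtures is worth $(1+o(1))\sqrt{2N\ln N}$, and no model containing it is worth more. Link-by-link information is worth far less: for every $N$, exactly $5/4$ for unimodal links and $e-1$ for Rayleigh links with unknown shadowing. These two constants follow from a sharp Gauss-type inequality for sums of arbitrarily dependent variables.

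**CCS Concepts:** Networks → Network performance analysis

**Keywords:** Relay beamforming; distributional uncertainty; unimodality; joint mixability

## 1. INTRODUCTION

Device-to-device relays that reuse cellular spectrum must protect the cellular user equipment (CUE), although they know their channels to it only statistically. The *distributionally robust* (DRO) model guards against every channel law with given first and second moments. Gong et al. [6, 7] proposed the *unimodal distributionally robust* (UDR) model, which also requires the channel vector to be $\alpha$-unimodal, and they recommend $\alpha=N$. For three relays they report an SNR gain of about 50%, and they name further structural information as future work. Two questions arise. How much can further structure add? How much of the gain follows from their motivating observation, that individual fading distributions are unimodal?

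Two lines of work bear on these questions. The first treats *joint* unimodality [4, 11, 15]. Its basic result is that $\alpha$-unimodality divides Markov's bound for a positive semidefinite quadratic form by $(1+\alpha/2)^{2/\alpha}$. This is sharp at small levels [1, 14], but it does not limit what stronger assumptions can achieve. The second treats sums with *given marginals* and unknown dependence. Dual bounds [5] are sharp for decreasing densities [3, 8, 16] and have been applied to fading channels [2]. Li et al. [10] allow unimodal marginals with given means and variances. Here the summands are nonnegative powers of which only the means and shapes are known, and the beamformer is optimized as well.

We assume one CUE, zero-mean uncorrelated interference links, and a violation level $\eta<1/3$. Gains are measured in units of the best single relay, as in Definition 2. Our contributions are the following.

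- *Link-by-link information:* We find the exact worst-case violation probability at such levels (Proposition 1). With unimodal links it equals the DRO value precisely when no relay causes more than one third of the mean interference. Unimodal links are worth exactly $5/4$, and shadowed Rayleigh links exactly $e-1$ (Proposition 2).

- *The limit of unimodality:* Unimodality of all projections of rank at most $k\le N$ is worth $2\ln k+O(1)$. The worth of the UDR model is within $1.3$ of that of any strengthening that still allows mixtures of uniform laws on centered ellipsoids (Proposition 3).

- *The limit beyond unimodality:* Centered Gaussian mixtures raise the worth to $(1+o(1))\sqrt{2N\ln N}$. No model that allows these mixtures does better (Proposition 4).

The last two upper bounds extend to correlated links, multiplied by the norm of the correlation matrix. Section 2 sets up the model and Section 3 proves the results. Section 4 evaluates them, and Section 5 concludes.

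## 2. SYSTEM MODEL

We use the real-valued two-hop amplify-and-forward model of [6]. The source-to-relay channel $\mathbf h$ is known. The relay-to-destination channel has second-moment matrix $\mathbf S_{\mathbf g}$. The relay-to-CUE channel $\mathbf z$ has mean zero, covariance $\mathbf S$ with positive diagonal, and correlation matrix $\mathbf R$. We write $\mathrm D(\cdot)$ for a diagonal matrix and $\|\mathbf R\|$ for the spectral norm.

### 2.1 Nominal Beamforming Problem

Let $\mathbf A=\mathrm D(\mathbf h)\mathbf S_{\mathbf g}\mathrm D(\mathbf h)\ne\mathbf 0$, and let $\mathbf B$ be the diagonal part of $\mathbf S_{\mathbf g}$. The SNR of a beamformer $\mathbf w$ is
$$\gamma(\mathbf w)=\frac{\mathbf w^T\mathbf A\mathbf w}{1+\mathbf w^T\mathbf B\mathbf w}.$$
Relative to the CUE's threshold $\bar\phi$, relay $n$ causes the interference
$$X_n=(1+h_n^2)w_n^2z_n^2/\bar\phi .$$
Its mean is $\mu_n=\eta c_nw_n^2$, where $c_n=(1+h_n^2)S_{nn}/(\eta\bar\phi)$. A *violation* is the event $\sum_nX_n\ge1$.

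### 2.2 Channel Uncertainty Model

Throughout, $U$ is uniform on $[0,1]$ and independent of everything else. A vector is $\alpha$-unimodal about zero if it has the law of $U^{1/\alpha}\boldsymbol\xi$ for some random vector $\boldsymbol\xi$ [11].

**Definition 1.** *Let $T_\beta=U^{1/\beta}$ for $\beta>0$, and let $T_0$ be standard exponential. The class $\mathcal U_\beta$ consists of the laws of $LT_\beta$, where $L\ge0$ is integrable and independent of $T_\beta$.*

For $0<\beta<\beta'$ we have $\mathcal U_\beta\subset\mathcal U_{\beta'}$. The class $\mathcal U_1$ consists of the nonincreasing densities on $(0,\infty)$, with an atom allowed at zero. A positive semidefinite quadratic form of an $\alpha$-unimodal vector lies in $\mathcal U_{\alpha/2}$. Put
$$G_\beta=(1+\beta)^{1/\beta},\qquad \theta_\beta=\frac{\beta}{1+\beta}\quad(\beta>0),\qquad G_0=e,\qquad\theta_0=1/e .$$

A *model* is a class of zero-mean laws on $\mathbb R^N$ with finite second moments. Besides the UDR model, we consider three.

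- $\mathcal L_\beta$: each $z_n^2$ lies in $\mathcal U_\beta$, with arbitrary dependence. Unimodal links give $\beta=1/2$. Rayleigh amplitudes with unknown shadowing give $\beta=0$.
- $\mathcal E_k$: every linear image of $\mathbf z$ of rank at most $k$ is a mixture of uniform laws on centered, possibly degenerate, ellipsoids. Laws in $\mathcal E_N$ are symmetric, $N$-unimodal and central convex unimodal [4], and all their projections are unimodal.
- $\mathcal G$: mixtures of centered Gaussian laws.

Zero mean is forced by symmetry about the mode used in [6]. Section 4 shows that this restriction cannot simply be dropped.

## 3. ROBUST BEAMFORMING PROBLEM

Fix $0<\eta<1/3$. Let $\rho(\mathcal C)$ be the supremum of $\gamma(\mathbf w)$ over all $\mathbf w$ whose violation probability is at most $\eta$ under every law in $\mathcal C$ with covariance $\mathbf S$. A smaller model can only increase $\rho(\mathcal C)$.

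For the DRO model Markov's inequality is tight, so the constraint is $\sum_n\mu_n\le\eta$. Call the resulting optimum $\rho_D$. The best SNR of a single relay under this constraint is $\rho_1=\max_nA_{nn}/(B_{nn}+c_n)$.

**Definition 2.** *The worth $\mathsf W(\mathcal C)$ is the supremum of $(\rho(\mathcal C)-\rho_D)/\rho_1$ over all $\mathbf h$, $\mathbf S_{\mathbf g}$, $\bar\phi$ and diagonal $\mathbf S$.*

For $\mathbf r\ge\mathbf 0$, let $\rho[\mathbf r]$ be the largest SNR subject to $\sum_n\mu_n/r_n\le\eta$, where $r_n=0$ means $w_n=0$. Thus $\rho[\mathbf 1]=\rho_D$.

**Lemma 1.** $\rho[\mathbf r]\le\rho_D+\rho_1\sum_n(r_n-1)_+$.

PROOF. The constraint is tight at an optimum, so the $1$ in the denominator of $\gamma$ can be replaced by $\sum_nc_nw_n^2/r_n$. With $\mathbf a_n$ the columns of $\mathbf A^{1/2}$, this gives
$$\rho[\mathbf r]=\lambda_{\max}\Big(\sum_n\frac{r_n}{B_{nn}r_n+c_n}\,\mathbf a_n\mathbf a_n^T\Big).\tag{1}$$
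Each coefficient is at most $(1+(r_n-1)_+)/(B_{nn}+c_n)$, and $\|\mathbf a_n\|^2=A_{nn}$. The claim follows from subadditivity of $\lambda_{\max}$. □

Our lower bounds on worth use *$k$ identical relays*: $\mathbf S=\mathbf I$, $\mathbf S_{\mathbf g}=\mathbf 1\mathbf 1^T$, $h_n=1$ for $n\le k$, and $h_n=0$ otherwise. With $c=2/(\eta\bar\phi)$, equation (1) gives $\rho[r\mathbf 1]=kr/(r+c)$, so $\rho_D=k\rho_1$. Letting $\bar\phi\to0$ yields the following rule.
$$\text{If }\mathcal C\text{ allows }\sum_{n\le k}\mu_n=r\eta\text{ with the other relays off, then }\mathsf W(\mathcal C)\ge k(r-1).\tag{2}$$

### 3.1 The Special Case of Link-by-Link Information

Fix $\beta\ge0$ and abbreviate $T=T_\beta$, $\theta=\theta_\beta$. Let $\|\cdot\|_\beta$ be the power mean of order $\beta$, which is the geometric mean for $\beta=0$. For $t,s\ge0$ define
$$r(t,s)=\frac{\|t+sU\|_\beta}{\|U\|_\beta}.$$
For $t,s>0$ this equals
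$$\Big(\frac{(t+s)^{\beta+1}-t^{\beta+1}}{s}\Big)^{1/\beta}\quad(\beta>0),\qquad (t+s)\Big(1+\frac st\Big)^{t/s}\quad(\beta=0).$$
The function $r$ is increasing and positively homogeneous, with $r(t,0)=G_\beta t$ and $r(0,s)=s$. It is concave for $\beta\le1$ and convex for $\beta\ge1$. For $s>0$, the derivative $\partial_tr(0,s)$ is $1/\theta$ if $\beta>0$ and is infinite if $\beta=0$.

**Lemma 2.** *If $X\in\mathcal U_\beta$ and $t+s>0$, then $\mathbb P(X\ge t+sU)\le\mathbb EX/r(t,s)$. Equality holds for $X=x_*T$, where*

- *$x_*=r(t,s)$ if $\beta>0$;*
- *$x_*=s/\ln(1+s/t)$ if $\beta=0<t$, read as $x_*=t$ when $s=0$.*

*In both cases $\mathbb P(x_*T>t)\ge\theta$.*

PROOF. By conditioning on $L$, it suffices to treat $X=xT$.

Let $\beta>0$, so that $\mathbb ET=\theta$. For $x\ge t+s$ the probability is $1-(r/x)^\beta/(1+\beta)$. By the weighted AM–GM inequality this is at most $\theta x/r$, with equality at $x=r\ge t+s$. For $x\le t+s$ and $s>0$, the probability divided by $x$ is $\mathbb E(T-t/x)_+/s$, which is nondecreasing in $x$. For $x\le t$ and $s=0$ the probability vanishes. Finally, $\mathbb P(x_*T>t)\ge\mathbb P(x_*T\ge t+sU)=\theta$.

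Let $\beta=0$. The probability divided by $x$ is $(e^{-t/x}-e^{-(t+s)/x})/s$, or $e^{-t/x}/x$ if $s=0$. For $t>0$, differentiation shows that its maximum is $1/r$, attained at $x_*\ge t$. For $t=0$ it is at most $1/s$. □

**Lemma 3 ([16]).** *Suppose $N$ laws have nonincreasing densities on the intervals $[a_n,a_n+l_n]$ and have means $m_n$. If $\sum_n(m_n-a_n)\ge\max_nl_n$, they have a coupling with constant sum.*

Let $\Delta=\{(\mathbf t,s)\ge\mathbf 0:\sum_nt_n+s=1\}$. For positive means $\mu_n$, define
$$V(\boldsymbol\mu)=\min_{(\mathbf t,s)\in\Delta}\ \sum_n\frac{\mu_n}{r(t_n,s)}.\tag{3}$$

**PROPOSITION 1.** *If $X_n\in\mathcal U_\beta$ have means $\mu_n>0$ and arbitrary dependence, then $\mathbb P(\sum_nX_n\ge1)\le V(\boldsymbol\mu)$. Equality is attained whenever $V(\boldsymbol\mu)\le\theta$. For $\beta>0$, we have $V(\boldsymbol\mu)=\sum_n\mu_n$ if and only if $\max_n\mu_n\le\theta\sum_n\mu_n$.*

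The upper bound uses the ramp functions of [5]. The extremal coupling has the body-and-tails layout known for fixed marginals [3, 8]. The main task is to identify the worst marginals and show that they fit this layout.

PROOF. *Upper bound.* Suppose $\sum_nX_n\ge1$. If $s>0$, then $\sum_n\min\{1,(X_n-t_n)_+/s\}\ge1$. If $s=0$, then $X_n\ge t_n$ for some $n$. Either way, the violation probability is at most $\sum_n\mathbb P(X_n\ge t_n+sU)$, and Lemma 2 applies.

For $N=1$, equality holds with $(t,s)=(1,0)$ and a mixture of $0$ and $x_*T$. We therefore assume $N\ge2$.

*Candidate marginals.* Given $(\mathbf t,s)$, let $x_n$ be the equality point of Lemma 2 for $(t_n,s)$. Put
$$\pi_n=\frac{\mu_n}{x_n\mathbb ET},\qquad \bar F_n(y)=\pi_n\mathbb P(x_nT>y),\qquad f_n=-\bar F_n'.$$
If $\pi_n\le1$, then $\bar F_n$ is the survival function of a law in $\mathcal U_\beta$ with mean $\mu_n$. By Lemma 2, the function
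$$H_n(t',s')=\int_0^1\bar F_n(t'+s'u)\,du$$
is at most $\mu_n/r(t',s')$, with equality at $(t_n,s)$.

These two functions have the same partial derivatives at $(t_n,s)$. If $t_n>0$, both are smooth near that point, and the substitution $u\mapsto1-u$ extends the inequality to small negative $s'$. If $t_n=0$ and $\beta>0$, direct computation gives the one-sided derivatives $-\mu_n/(\theta s^2)$ and $-\mu_n/s^2$ for both.

*Attainment for $\beta<1$.* Take a minimizer of (3) and let $J=\{n:t_n>0\}$. If $s=0$, then $J$ contains every index. The same holds if $\beta=0$, because $\partial_tr(0,s)=\infty$. Each $f_n$ is strictly decreasing where it is positive. Put $e_n=\bar F_n(t_n+s)$. For $n\in J$ put $f_n^+=f_n(t_n)$ and $f_n^-=f_n(t_n+s)>0$.

Suppose first that $s>0$, and define
$$b_n=\int_{t_n}^{t_n+s}f_n(y)\,dy,\qquad q_n=\frac1s\int_{t_n}^{t_n+s}(y-t_n)f_n(y)\,dy,\qquad b=\sum_nq_n.$$
The objective in (3) has derivative $-b_n/s$ in $t_n$ and $-b/s$ in $s$. Optimality gives $b_n\le b$, with equality on $J$. Also $V=b+\sum_ne_n$.

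For $n\notin J$ we have $x_n=s$, $e_n=0$ and $\pi_n=b_n$. Replace $(\pi_n,x_n)$ by $(b,s\pi_n/b)$ for these $n$. This preserves $\mu_n$, $q_n$ and $e_n$, and now every $b_n$ equals $b$. The densities $f_n/b$ on $[t_n,t_n+s]$ are nonincreasing, and their means exceed the left endpoints by a total of $\sum_nsq_n/b=s$. By Lemma 3 they have a coupling with sum $\sum_nt_n+s=1$. We call it the *body*.

If $|J|\ge2$, we also need weights $\ell_n\in(0,1)$, $n\in J$, with sum one and
$$\sum_{n\in J\setminus\{m\}}f_n^-(1-\ell_n)\le f_m^+\ell_m\qquad(m\in J).\tag{4}$$
Choose $M$ so that the numbers $\ell_n=(M-f_n^-)_+/(f_n^+-f_n^-)$ sum to one. When $\ell_n>0$, we have $f_n^+\ell_n+f_n^-(1-\ell_n)=M$. Strict monotonicity of $f_n$ gives
$$\frac{q_n-\ell_nb}{s}=\int_0^1(u-\ell_n)f_n(t_n+su)\,du>\frac{f_n^-(1-\ell_n)^2-f_n^+\ell_n^2}{2}=\frac{f_n^-(1-\ell_n)-M\ell_n}{2}.$$
The left sides sum over $J$ to at most zero. Hence $\sum_Jf_n^-(1-\ell_n)<M$. This excludes $\ell_m=0$, which would mean $f_m^-\ge M$. Subtracting the $m$th term gives (4).

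Suppose instead that $s=0$. Optimality makes all $f_n(t_n)$ equal to a common value $f>0$. The derivative in $s$ is $-Nf/2$, and it must be at least $-f$. So $N=2$, and (4) holds with $\ell_1=\ell_2=1/2$. Put $b=0$, so that again $V=b+\sum_ne_n$.

In both cases the marginals are probability laws. Indeed, $\theta\pi_n\le\bar F_n(t_n)=b+e_n\le V\le\theta$ on $J$, and $\pi_n=b\le1$ off $J$.

Take disjoint events $E_0$ and $E_n$, $n\in J$, with probabilities $b$ and $e_n$. On $E_0$ let $\mathbf Y$ be the body. On $E_n$ draw $Z$ uniformly from $[0,e_n/f_n^-]$ and set
$$Y_n=t_n+s+Z,\qquad Y_m=t_m-\frac{\ell_mZ}{1-\ell_n}\quad(m\in J\setminus\{n\}),\qquad Y_m=0\quad(m\notin J).$$
Elsewhere set $\mathbf Y=\mathbf 0$. Then $\sum_nY_n\ge1$ with probability $V$.

We claim that $\mathbb P(Y_m>y)\le\bar F_m(y)$ for all $y\ge0$. For $m\notin J$ there is equality. For $m\in J$ there are three ranges.

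- On $[t_m,t_m+s]$ there is equality.
- Beyond $t_m+s$ the left side is $(e_m-f_m^-(y-t_m-s))_+$, which lies below the convex function $\bar F_m$.
- On $(0,t_m)$, inequality (4) bounds the density of $Y_m$ by $f_m^+\le f_m$.

The quantile transform now gives $X_m\ge Y_m$ with survival functions $\bar F_m$. These attain $V$.

*Attainment for $\beta\ge1$.* Let $\mu_1$ be the largest mean, $\mu'=\sum_{n>1}\mu_n$, and $\sigma=\mu_1/(\mu_1+\mu')$. We exhibit a point of $\Delta$, invariant under scaling of $\boldsymbol\mu$, whose objective value is attained whenever that value is at most $\theta$. The upper bound, applied to a small multiple of $\boldsymbol\mu$, then shows that this point is a minimizer.

If $\sigma\le\theta$, use $(\mathbf 0,1)$ and let all variables vanish outside an event of probability $\sum_n\mu_n$. On this event there are two cases.

- For $\sigma\le1/2$, let $X_n$ be uniform on $[0,2\mu_n/\sum_m\mu_m]$, coupled by Lemma 3 to have sum one.
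- For $\sigma>1/2$, let $X_1=T_{\beta'}$ with $\theta_{\beta'}=\sigma$, and let $X_n=(\mu_n/\mu')(1-X_1)$ for $n>1$. Here $1<\beta'\le\beta$, so $X_1\in\mathcal U_\beta$ and the others lie in $\mathcal U_1\subset\mathcal U_\beta$.

If $\sigma>\theta$, minimize along the edge $t_1=1-s$, $t_2=\dots=t_N=0$. The objective is $\mu_1/r(1-s,s)+\mu'/s$. It diverges as $s\to0$, and it decreases as $s$ moves down from $1$ because $\sigma>\theta$. So the minimizer is interior. There $\theta\pi_1=\mu_1/r(1-s,s)\le\theta$, so we may give $X_1$ the survival function $\bar F_1$. Put
$$Y=(1-X_1)\mathbf 1\{1-s<X_1\le1\}.$$
The derivative of $H_1(1-s,s)$ in $s$ is $\mathbb EY/s^2$, so stationarity gives $\mathbb EY=\mu'$. Since $f_1$ is nondecreasing on $(0,1)$, we have $Y\in\mathcal U_1$. Set $X_n=(\mu_n/\mu')Y$ for $n>1$. A violation occurs whenever $X_1>1-s$. This has probability $H_1(1-s,s)+\mathbb EY/s$, which is the objective value.

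*The threshold.* Let $\beta>0$. At $(\mathbf 0,1)$ the objective equals $\sum_m\mu_m$. Its derivative toward the vertex $t_n=1$ is $\sum_m\mu_m-\mu_n/\theta$, so the stated condition is necessary. For $\beta\ge1$, sufficiency was just shown. For $\beta\le1$, concavity gives $r(t,s)\le s+t/\theta$, so the condition implies
$$\sum_n\mu_nr(t_n,s)\le\sum_n\mu_n\quad\text{on }\Delta.\tag{5}$$
Sufficiency follows from $1/r\ge2-r$. □

Proposition 1 concerns only powers, so it also covers complex links. A $2$-unimodal complex link has $\beta=1$ and $r=2t+s$. Then $V=\frac12(\sqrt{\mu_1}+\sqrt{\mu'})^2$ if $\mu_1\ge\mu'$, and $V=\mu_1+\mu'$ otherwise.

**PROPOSITION 2.** *Let $\mathbf S$ be diagonal and $\eta<\theta_\beta$. The latter is automatic for $\beta=0$ and $\beta\ge1/2$.*

*(a) For every $N$, $\mathsf W(\mathcal L_\beta)=G_\beta-1$.*

*(b) Let $0<\beta\le1$ and let $\mathbf S_{\mathbf g}$ have rank one. Then $\rho(\mathcal L_\beta)=\rho_D$ if and only if the DRO-optimal beamformer satisfies $\max_n\mu_n\le\theta\sum_n\mu_n$.*

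PROOF. Attaching independent random signs turns the extremal powers of Proposition 1 into a zero-mean channel with covariance $\mathbf S$. Hence $\mathbf w$ is feasible exactly when $V\le\eta$, where $V$ is taken over the active relays. (If $V>\eta$, scale $\mathbf w$ down until $V\in(\eta,\theta]$ to find a violating law.) Therefore
$$\rho(\mathcal L_\beta)=\max_\Delta\rho[\mathbf r],\qquad r_n=r(t_n,s).$$

(a) The lower bound is (2) with $k=1$. For the upper bound, by Lemma 1 it suffices to prove $\sum_n(r_n-1)_+\le G_\beta-1$.

For $\beta\ge1$, convexity gives $r_n\le r(t_n,1-t_n)\le1+(G_\beta-1)t_n$, which suffices.

Let $\beta\le1$, and suppose exactly $j$ of the $r_n$ exceed one. If $j\le1$, use $r_n\le G_\beta$. For $j\ge2$, note that $r$ is nonincreasing in $\beta>0$, because the classes $\mathcal U_\beta$ are nested and Lemma 2 is attained. It is also continuous at $\beta=0$. We use $\ln(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, and $e^v\le1+\sqrt3\,v$ on $[0,1]$. The formula for $\beta=0$ then gives
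$$r(t,s)\le(t+s)\exp\sqrt{t/(t+s)}\le t+s+\sqrt{3t(t+s)}.$$
Let $\tau$ be the sum of the $j$ relevant $t_n$, so that $s\le1-\tau$. By the Cauchy–Schwarz inequality,
$$\sum_n(r_n-1)_+\le-(j-1)\tau+\sqrt{3\tau\big(j-(j-1)\tau\big)}\le1\le G_\beta-1.$$
The middle inequality is equivalent to $1-(j+2)\tau+(j-1)(j+2)\tau^2\ge0$. This holds because the discriminant $(j+2)(6-3j)$ is nonpositive.

(b) Here (1) becomes $\rho[\mathbf r]=\sum_nA_{nn}r_n/(B_{nn}r_n+c_n)$, which is concave in $\mathbf r$. Its gradient at $\mathbf 1$ has entries $A_{nn}c_n/(B_{nn}+c_n)^2$. These are proportional to the $\mu_n$ of the DRO-optimal beamformer. Under the stated condition, (5) gives $\rho[\mathbf r]\le\rho[\mathbf 1]$ on $\Delta$. Otherwise that beamformer has $V<\eta$, and scaling it up strictly raises the SNR. □

### 3.2 The General Case of Joint Unimodality

For joint models we use a finite-dimensional form of moment duality for convex classes [13]. Let $\mathcal C$ be a model that is closed under linear maps and finite mixtures and contains a law other than the point mass at zero.

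Call $\boldsymbol\kappa\in[0,1)^d$, $d\le N$, *admissible* if
$$Q(\|\mathbf y\|\ge1)\le\sum_{j\le d}\kappa_j\,\mathbb E_Qy_j^2\tag{6}$$
for every $Q\in\mathcal C$ that is supported on the first $d$ coordinates, has diagonal covariance, and satisfies $Q(\|\mathbf y\|\ge1)\ge1/3$.

**Lemma 4.** *Suppose $\sum_j(1/\kappa_j-1)\le W$ for every admissible $\boldsymbol\kappa$, where $0\le W<\infty$. Then, for every $\mathbf S$,*
$$\rho(\mathcal C)\le\rho_D+\|\mathbf R\|\,W\rho_1 .$$

PROOF. Let $\mathbf w\ne\mathbf 0$ be feasible. Write $\mathbf R^{1/2}\mathrm D(\boldsymbol\mu)\mathbf R^{1/2}=\mathbf O\mathrm D(\boldsymbol\lambda)\mathbf O^T$ with $\mathbf O$ orthogonal. Any $\boldsymbol\xi$ with law in $\mathcal C$ and identity covariance defines a channel
$$z_n=\sqrt{S_{nn}}\,(\mathbf R^{1/2}\mathbf O\boldsymbol\xi)_n .$$
This channel lies in $\mathcal C$, has covariance $\mathbf S$, and gives $\sum_nX_n=\sum_j\lambda_j\xi_j^2$.

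Let $I=\{j:\lambda_j>0\}$. Consider the laws $Q\in\mathcal C$ on $\mathbb R^I$ with diagonal covariance $\mathrm D(\mathbf m(Q))$ and $p(Q):=Q(\|\mathbf y\|\ge1)\ge1/3$. For $\boldsymbol\lambda'\in\mathbb R_+^I$ define, over finite combinations of such laws,
$$v(\boldsymbol\lambda')=\sup\Big\{\sum_i\pi_ip(Q_i):\ \pi_i\ge0,\ \sum_i\pi_i\mathbf m(Q_i)\le\boldsymbol\lambda'\Big\}.$$

We claim that $v(\boldsymbol\lambda)\le\eta$. Otherwise, after scaling down, some combination has $\sum_i\pi_ip(Q_i)\in(\eta,1/3)$, and hence $\sum_i\pi_i<1$. With probability $\pi_i$, draw $\mathbf y$ from $Q_i$ and set $\xi_j=y_j/\sqrt{\lambda_j}$ on $I$ and $\xi_j=0$ off $I$. Split the remaining probability among laws in $\mathcal C$ on the coordinate axes, scaled so that $\boldsymbol\xi$ has identity covariance. The violation probability exceeds $\eta$, a contradiction.

The function $v$ is nonnegative, concave and positively homogeneous, and it is finite by Markov's inequality. So it has a supergradient $\boldsymbol\kappa\ge\mathbf 0$ at the interior point $\boldsymbol\lambda$, with $v(\boldsymbol\lambda)=\boldsymbol\kappa^T\boldsymbol\lambda$ and $v(\boldsymbol\lambda')\le\boldsymbol\kappa^T\boldsymbol\lambda'$ everywhere. In particular, $p(Q)\le\boldsymbol\kappa^T\mathbf m(Q)$. After a permutation, the entries of $\boldsymbol\kappa$ below one therefore form an admissible vector. Reset all other entries, including those off $I$, to one. Then
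$$\sum_j\kappa_j\lambda_j\le\eta,\qquad\sum_j(1/\kappa_j-1)\le W.$$

Let $P_{nj}=(\mathbf R^{1/2}\mathbf O)_{nj}^2$. The rows of $\mathbf P$ sum to one, its columns sum to at most $\|\mathbf R\|$, and $\lambda_j=\sum_n\mu_nP_{nj}$. Put $r_n=\sum_jP_{nj}/\kappa_j\ge1$. Jensen's inequality gives $\sum_n\mu_n/r_n\le\sum_j\kappa_j\lambda_j\le\eta$. Also $\sum_n(r_n-1)\le\|\mathbf R\|W$. Lemma 1 completes the proof. □

**PROPOSITION 3.** *Let $1\le k\le N$ and $d_k=\min\{k+1,N\}$. Every model $\mathcal C\supseteq\mathcal E_k$ satisfies, for every $\mathbf S$,*
$$\rho(\mathcal C)\le\rho_D+\|\mathbf R\|\big(2\ln(1+d_k/2)+1.3\big)\rho_1 .$$
*If $(z_1,\dots,z_k)$ is $k$-unimodal under every law in $\mathcal C$, then $\mathsf W(\mathcal C)\ge2\ln(1+k/2)$.*

*In particular, every model between $\mathcal E_N$ and the UDR model with $\alpha=N$ has worth between $2\ln(1+N/2)$ and $2\ln(1+N/2)+1.3$.*

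PROOF. For the upper bound we apply Lemma 4 to $\mathcal E_k$. This model contains the uniform law on every centered ellipsoid, because an orthogonal projection of a uniform ball has a radially nonincreasing density. If $k+2\le N$, it also contains the uniform law on the unit sphere of $\mathbb R^{k+2}$. Indeed, by Archimedes' theorem, the $k$-dimensional orthogonal projections of that law are uniform on a ball.

Let $\kappa_1\le\dots\le\kappa_d<1$ be admissible. If $d\ge k+2$, the sphere contradicts (6). Hence $d\le d_k$.

For $j\le d$, take the uniform law on $\{\sum_{i\le j}y_i^2/a_i\le1\}\subset\mathbb R^j$, where $\prod_ia_i=(1+j/2)^2$. This ellipsoid has $1+j/2$ times the volume of the unit ball. Therefore $Q(\|\mathbf y\|\ge1)\ge j/(j+2)\ge1/3$. Since $\mathbb E_Qy_i^2=a_i/(j+2)$, inequality (6) gives $\sum_{i\le j}\kappa_ia_i\ge j$.

The case $j=1$ shows that $\kappa_1\ge4/9$. Choosing $a_i$ proportional to $1/\kappa_i$ gives
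$$\prod_{i\le j}\frac1{\kappa_i}\le\Big(1+\frac j2\Big)^2=\prod_{i\le j}g_i,\qquad g_i=\Big(1+\frac1{i+1}\Big)^2.$$
Now $g_i-1/\kappa_i\ge\kappa_i^{-1}\ln(g_i\kappa_i)$. The factors $\kappa_i^{-1}$ are nonincreasing, and the partial sums of $\ln(g_i\kappa_i)$ are nonnegative. Summation by parts yields $\sum_i1/\kappa_i\le\sum_ig_i$. Using $2x+x^2\le2\ln(1+x)+2x^2$ for $x\ge0$, we obtain
$$\sum_{i\le d}\Big(\frac1{\kappa_i}-1\Big)\le2\ln\Big(1+\frac d2\Big)+2\sum_{i\ge1}\frac1{(i+1)^2}<2\ln\Big(1+\frac d2\Big)+1.3 .$$

For the lower bound, switch off all but the first $k$ relays. The total interference lies in $\mathcal U_{k/2}$, so Lemma 2 with $(t,s)=(1,0)$ allows $\sum_n\mu_n=G_{k/2}\eta$. By (2),
$$\mathsf W(\mathcal C)\ge k(G_{k/2}-1)\ge k\ln G_{k/2}=2\ln(1+k/2).\qquad\square$$

### 3.3 Beyond Unimodality

A model that tolerates Gaussian fading whose covariance varies in an unknown way, for instance through shadowing, must contain $\mathcal G$. We now find the largest worth that such a model can have. Put
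$$\Gamma_N=\Big(\max_{t>0}\ t\,\mathbb P(\chi_N^2\ge Nt)\Big)^{-1}.$$

**PROPOSITION 4.** *Every model $\mathcal C\supseteq\mathcal G$ satisfies, for every $\mathbf S$,*
$$\rho(\mathcal C)\le\rho_D+\|\mathbf R\|\big(\sqrt{2N\ln N}+O(\sqrt N)\big)\rho_1,$$
*with an absolute implied constant. The constraint $\sum_n\mu_n\le\Gamma_N\eta$ is safe for $\mathcal G$, and $\mathsf W(\mathcal G)=(1+o(1))\sqrt{2N\ln N}$ as $N\to\infty$.*

PROOF. We apply Lemma 4 to $\mathcal G$. Let $\kappa_1\le\dots\le\kappa_d<1$ be admissible. A one-dimensional Gaussian of variance $2$ has $Q(|y|\ge1)>1/3$, so $\kappa_1\ge1/6$.

Put $\varepsilon_j=\sqrt{2\ln j/j}<1$ and $\delta_j=\varepsilon_j+j^{-1/2}$. For $3\le j\le d$, take the centered Gaussian on $\mathbb R^j$ with covariance $\mathbf I/(j(1-\varepsilon_j))$. The bound $\mathbb P(\chi_j^2\le j(1-\varepsilon))\le e^{-j\varepsilon^2/4}$ of [9] gives $Q(\|\mathbf y\|\ge1)\ge1-j^{-1/2}>1/3$. By (6), the average of $\kappa_1,\dots,\kappa_j$ is at least $(1-\varepsilon_j)(1-j^{-1/2})$. Hence
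$$1-\kappa_j\le\frac1j\sum_{i\le j}(1-\kappa_i)\le\delta_j.$$
This also holds for $j=1,2$, where $\delta_j\ge1$. Since $1/\kappa-1=(1-\kappa)+(1-\kappa)^2/\kappa$,
$$\sum_{j\le d}\Big(\frac1{\kappa_j}-1\Big)\le d\delta_d+6\sum_{j\le d}\delta_j^2\le\sqrt{2N\ln N}+\sqrt N+O(\ln^2(2N)).$$
This proves the upper bound.

For the converse, write $\mathbf z=\mathbf F\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^N$ and the random matrix $\mathbf F$ is independent of it. The length and direction of $\boldsymbol\xi$ are independent. So $\sum_nX_n=LZ$, where $Z=\chi_N^2/N$, the variable $L\ge0$ is independent of $Z$, and $\mathbb EL=\sum_n\mu_n$. Conditioning on $L$ bounds the violation probability by $\sum_n\mu_n/\Gamma_N$. By (2), $\mathsf W(\mathcal G)\ge N(\Gamma_N-1)$.

Fix $a\in(0,1)$ and let $\varepsilon=a\sqrt{2\ln N/N}$. For $t\ge1-\varepsilon$,
$$t\,\mathbb P(Z\ge t)\le1-\mathbb E[Z;\,Z<1-\varepsilon]=1-\mathbb P\big(\chi_{N+2}^2<N(1-\varepsilon)\big).$$
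Cramér's theorem [12] states that $\mathbb P(\chi_n^2<n-x\sqrt{2n})\sim\Phi(-x)$ for $0\le x=o(n^{1/6})$, where $\Phi$ is the standard normal distribution function. Here $x=(a+o(1))\sqrt{\ln N}$. The last probability is therefore $N^{-a^2/2+o(1)}$, which exceeds $\varepsilon$ for large $N$.

For $t<1-\varepsilon$ the product $t\,\mathbb P(Z\ge t)$ is trivially below $1-\varepsilon$. Thus $1/\Gamma_N\le1-\varepsilon$, and $\mathsf W(\mathcal G)\ge N\varepsilon$ for large $N$. Letting $a\uparrow1$ completes the proof. □

## 4. NUMERICAL RESULTS

### 4.1 Comparing with the DRO Model

Table 1 evaluates the formulas above for $N$ identical relays with equal weights. Each entry is the factor by which they allow the relays' power to exceed that of the DRO design. As $\bar\phi\to0$, this is also the SNR gain.

**Table 1: Power gain over the DRO design**

| $N$ | Unimodal links | Rayleigh links | UDR, $\alpha=N$ | Gaussian mixtures |
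|---|---|---|---|---|
| 1 | 2.25 | 2.72 | 2.25 | 3.02 |
| 2 | 1.125 | 1.36 | 2.00 | 2.72 |
| 3 | exactly 1 | 1.08 | 1.84 | 2.52 |
| 10 | exactly 1 | 1.00 | 1.43 | 1.97 |

By Proposition 2(b), unequal weights cannot improve the entries marked as exact. Since $\rho_D=N\rho_1$ on this instance, Proposition 4 limits the relative SNR gain of every model containing $\mathcal G$ to $O(\sqrt{\ln N/N})$.

### 4.2 The Role of the Assumptions

Link-by-link unimodality does not justify the UDR design. Take three identical relays and $\eta=0.2$. The optimal UDR beamformer has equal weights and $\sum_n\mu_n=G_{3/2}\eta\approx0.368$. With this probability, let $\mathbf z$ be uniform on the sphere where the interference equals $\bar\phi$, and otherwise let $\mathbf z=\mathbf 0$. The moments are correct, and by Archimedes' theorem every link is symmetric and unimodal. Yet the violation probability is 36.8%, against a target of 20%.

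For nonzero means with the mode at zero, no bound on the worth holds uniformly in $\eta$, even for $N=1$. If $z=U\xi$ has mean $1/2$ and second moment $1/3$, then $\xi=1$, so $z$ is uniform on $[0,1]$. The DRO model must still allow $z^2\ge(1-\eta)/(12\eta)$ with probability $\eta$. The ratio of the two permitted powers is therefore unbounded as $\eta\to0$.

## 5. CONCLUSIONS

For zero-mean uncorrelated links and violation levels below $1/3$, shape information has three scales of worth: a constant for unimodal or shadowed Rayleigh links, $2\ln N+O(1)$ for joint unimodality, and $(1+o(1))\sqrt{2N\ln N}$ for Gaussian mixtures. The UDR model is already within $1.3$ of the largest worth attainable by a model containing $\mathcal E_N$. Passing to Gaussian mixtures gives a real improvement, and going further requires excluding some of those mixtures. The corresponding limits for nonzero means at a fixed violation level, and for several CUE, remain open.
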